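# First-order tangent frames suffice for high-order learning with geometrically constrained kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the tangent spaces of an unknown $d$-dimensional manifold must be estimated in order to learn a differential equation on it. The geometrically constrained kernel of Huang et al. (2025) sees each of $N$ labels only through an estimated tangent frame. Frames from a local singular value decomposition (SVD) are wrong by about $N^{-1/d}$, so perturbation arguments give only first-order convergence. We show that this loss does not occur on random samples, because the errors of the frames act as additional measurements. Our main result is a sampling inequality for local SVD frames. It has full Sobolev order, no term for the frame error, and constants independent of the ambient dimension. Consequently, the regression attains the optimal rate up to logarithms, and on suitably curved manifolds it also recovers normal components, which exact frames discard. Combined with the normal-corrected Euler scheme, it predicts trajectories of $H^s$ vector fields with error $N^{-s/d}$ up to logarithms. Randomness is essential: on an equispaced circle the same algorithm is only of second order. Randomly thinning the training neighborhoods restores the full order on every evenly spread point cloud, including time series.

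## 1 Introduction

We consider learning an ordinary differential equation whose solutions lie on an unknown $d$-dimensional manifold $M\subset\mathbb R^n$. Huang et al. (2025) proposed geometrically constrained multivariate kernel ridge regression (GMKRR) for this task. Its kernel is
$$k(x,x')=\rho(x,x')\hat P(x)\hat P(x'),$$
where $\rho$ is a scalar kernel and $\hat P(x)$ projects onto an estimated tangent space. The labels are projected forward differences. Predictions use an Euler step with a normal correction (Euler+NC).

The usual way to obtain high order on a point cloud is to estimate the tangent spaces to high order. The error analysis of Huang et al. assumes such estimates, and it leaves the regression error as an unspecified input. Yet most of their high-dimensional experiments use plain local SVD, a first-order method, and predict accurately. This raises a natural question: *does the order of the tangent frames limit the order of the method?*

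**Contribution.** We prove that it does not for independent samples, and that it does on a grid. Theorem 2.1 shows that the coordinates of an $\mathbb R^n$-valued function in local SVD frames control its *true* tangential part to arbitrarily high order. We deduce optimal rates, up to logarithms, for the regression (Theorem 2.2) and for the whole prediction method (Theorem 3.1). The grid counterexample is Proposition 5.1. All the upper bounds hold for evenly spread deterministic data after a simple randomization of the training frames.

**Paper organization.** Section 2 treats the kernel and Section 3 the integrator. Section 4 discusses earlier work. Section 5 solves the grid example, and Section 6 concludes. Appendix A collects the local geometric tools, and Appendix B contains the proofs.

## 2 Geometrically constrained regression with estimated frames

Let $M$ be smooth, compact, connected and without boundary. Write $d_M$ for its geodesic distance and $P(x)$ for the orthogonal projection onto $T_xM$. The Monge chart $\iota_a$ at $a\in M$ is the local inverse of the orthogonal projection of $M$ onto $a+T_aM\cong\mathbb R^d$.

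Fix an integer $s>d/2+1$. Let $A\ge2$ be such that $M$ has reach at least $1/A$ and volume at most $A$, and the derivatives of orders $1,\dots,s+1$ of every $\iota_a$ are bounded by $A$ on $\{|u|\le 1/(4A)\}$.

Given $X=\{x_1,\dots,x_N\}\subset M$, choose an integer $K$ with $\log^2N\le K\le2\log^2N$ and set $h=(K/N)^{1/d}$. The *stencil* $S_z$ of $z\in\mathbb R^n$ consists of its $K$ nearest points in $X$. The local SVD frame $\hat T_z\in\mathbb R^{n\times d}$ consists of $d$ leading orthonormal eigenvectors of
$$\Sigma=\sum_{y\in S_z}(y-z)(y-z)^\top,\tag{1}$$
and $\hat P(z)=\hat T_z\hat T_z^\top$. Ties are broken by a fixed measurable rule. We call $X$ *regular* if
$$A^{-1}Nr^d\le\#\big(X\cap B(x,r)\big)\le ANr^d\quad\text{for }x\in M,\ \ (A\log N/N)^{1/d}\le r\le 1/A.\tag{2}$$
Quasi-uniform sets are regular when $A$ is large enough.

**Assumption 2.1.** *The points and the training frames $\hat T_i$ are obtained in one of two ways.*

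*(a) The points are i.i.d. from a law $\mu$ with density between $1/A$ and $A$, and $\hat T_i=\hat T_{x_i}$.*

*(b) The set $X$ is deterministic and regular, and $\hat T_i$ is computed from a thinned stencil. That is, each point of $S_{x_i}$ is kept in (1) with probability $1/2$, independently over all points and all $i$.*

Case (a) is the original method. In that case we enlarge $A$ so that, with probability at least $1-N^{-2}$, the counts (2) hold for $X$ and for each of its two halves. Chernoff's bound and a covering argument allow this. In both cases, prediction uses the unthinned frames $\hat T_z$.

Throughout, $N$ is sufficiently large, $\kappa=3A$, and $\lesssim$ hides a constant and a power of $\log N$.

### 2.1 The kernel as a partial measurement

Let $\rho$ be a scalar kernel whose reproducing kernel Hilbert space satisfies
$$\|\phi|_M\|_{H^s(M)}+\|\phi\|_{C^1(\mathbb R^n)}\le A\|\phi\|_\rho .$$
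For suitable $A$, this covers the squared exponential kernel and the Matérn kernels of index at least $s-d/2$. Let $\mathcal H$ be the product of $n$ copies of this space. Given labels $\bar y_i\in\mathbb R^d$, define
$$g=\arg\min_{g'\in\mathcal H}\ \sum_{i=1}^N|\hat T_i^\top g'(x_i)-\bar y_i|^2+\lambda\|g'\|_{\mathcal H}^2.\tag{3}$$
The representer theorem gives $g=\sum_i\rho(\cdot,x_i)\hat T_i\alpha_i$. Here $\alpha=(\lambda I+R)^{-1}\bar y$ and $R_{ij}=\rho(x_i,x_j)\hat T_i^\top\hat T_j$. Hence the GMKRR field, equation (10) of Huang et al., is
$$\hat f(z)=\hat P(z)g(z).$$

GMKRR therefore fits a hidden ambient field $g$ from $d$ of its $n$ components at each point. Let $e$ be the error of that field. If $\hat T_i^\top e(x_i)=0$, perturbation gives only $|P(x_i)e(x_i)|\le Ch|e(x_i)|$. This is a first-order bound, since nothing appears to constrain the normal part of $e$.

### 2.2 A sampling inequality for local SVD frames

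The frames in fact measure a vector against all nearby tangent spaces at once.

**Definition 2.1.** *For $x\in M$, $v\in\mathbb R^n$ and $e:M\to\mathbb R^n$, let*
$$\|v\|_x=\sup\{|P(y)v|:\ y\in M,\ d_M(x,y)\le2\kappa h\},\qquad E_e(x)=\|e(x)\|_x .$$

**Theorem 2.1.** *Under Assumption 2.1, the following holds with probability at least $1-1/N$. For every $e\in H^s(M;\mathbb R^n)$, with $m_i=|\hat T_i^\top e(x_i)|$,*
$$\|E_e\|_{L^2(M)}\le CK^{2+s/d}\Big[\Big(\frac1N\sum_{i=1}^Nm_i^2\Big)^{1/2}+h^s\|e\|_{H^s}\Big],\tag{4}$$
$$\|E_e\|_{L^\infty(M)}\le CK^{2+s/d}\Big[\max_im_i+h^{s-d/2}\|e\|_{H^s}\Big].\tag{5}$$
*Conversely, $m_i\le CE_e(x_i)$, and $|P(x)e(x)|+|\hat P(x)e(x)|\le CE_e(x)$ for all $x\in M$. The constant $C$ and the threshold for $N$ depend only on $d$, $s$ and $A$.*

The proof is in Appendix B.1. The idea is as follows. Suppose $v$ has a sizable inner product with a chord of the stencil. Then adding or removing that chord changes the measurement of $v$ by a definite amount, so the two measurements cannot both be small. One polynomial cannot cancel many independent changes of this kind. Every direction in which a frame can tilt is therefore observed in training.

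### 2.3 Convergence of the regression

Let $\|G\|_{\mathcal H}\le A$, where $G$ need not be tangent to $M$. Suppose that
$$\bar y_i=\hat T_i^\top\big(G(x_i)+\xi_i\big).\tag{6}$$
The $\xi_i$ are centered, and independent of each other, of $X$ and of the thinning. Their covariances are at most $\sigma^2I$, with $0\le\sigma\le1$. Set
$$\epsilon=h^s+(\sigma^2h^d)^{s/(2s+d)},\qquad\lambda=N\epsilon^2,\qquad\epsilon_N=N^{-s/d}+(\sigma^2/N)^{s/(2s+d)}.\tag{7}$$

**Theorem 2.2.** *Let Assumption 2.1 hold and fix $\delta\in(0,1)$. With probability at least $1-\delta-1/N$, the solution of (3) satisfies $\|g\|_{\mathcal H}\le C$ and*
$$\|P(g-G)\|_{L^2(M)}+\|\hat f-\hat PG\|_{L^2(M)}\le C\|E_{g-G}\|_{L^2(M)}\lesssim\epsilon_N .$$
*If $\sigma=0$, then also $\|E_{g-G}\|_{L^\infty}\lesssim N^{-s/d+1/2}$. The constants depend only on $d,s,A,\delta$.*

The proof is in Appendix B.2. The rate $\epsilon_N$ is the classical optimal rate for one scalar function on a known $d$-dimensional domain. On curved manifolds, more than the tangential part is recovered.

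**Corollary 2.1.** *Suppose that, for every $x\in M$, the derivatives of $\iota_x$ at $0$ of orders $1,\dots,j+1$ span $\mathbb R^n$. On the event of Theorem 2.2,*
$$\|g-G\|_{L^2(M)}\lesssim N^{j/d}\epsilon_N,$$
*with a constant that also depends on $M$.*

One can take $j=1$ for a hypersurface whose second fundamental form is nowhere zero. Some finite $j$ works for every real-analytic $M$ that lies in no hyperplane. For $\sigma=0$ and $s>j$, all $n$ components of $G$ are thus recovered from $d$ numbers per sample. With exact frames, the labels would not depend on the normal part of $G$ at all.

## 3 Geometry-preserving time integration with estimated frames

Let $f\in H^s(M;\mathbb R^n)$ be tangent to $M$, with flow $\Phi_t$. We observe the points $x_i$ and their successors $x_i^+=\Phi_{\Delta t}(x_i)+\Delta t\,\xi_i$. The forward-difference labels $\hat T_i^\top(x_i^+-x_i)/\Delta t$ have the form (6), with
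$$G=(\Phi_{\Delta t}-\mathrm{id})/\Delta t\quad\text{on }M.\tag{8}$$

### 3.1 A motivating example

Consider unit-speed rotation of the unit circle, with exact geometry. Euler+NC moves along the tangent line and then returns to the circle parallel to the initial normal. Given the true velocity, it advances the angle by $\arcsin\Delta t$. So a bound for general input fields needs a time-discretization term that persists as $N\to\infty$. Theorem 3.1 of Huang et al. has no such term, and we do not use it.

Given instead the forward-difference label $\sin(\Delta t)/\Delta t$, the scheme is exact. It remains exact if the tangent line is tilted, as long as the label and the correction use the same line. The difficulty is that the frame at a new state has an error of its own, which was never seen in training. Theorem 2.1 resolves this difficulty.

### 3.2 Euler method with normal correction in a tilted frame

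One step from a state $z$ proceeds as follows.

1. Compute $\hat T=\hat T_z$ and $\hat P=\hat P(z)$ by local SVD.
2. Find the polynomial $\hat\varphi:\mathbb R^d\to\ker\hat P$ of degree at most $s$ that minimizes
$$\sum_{y\in S_z}\big|(I-\hat P)(y-z)-\hat\varphi\big(\hat T^\top(y-z)\big)\big|^2 .$$
3. With $\theta=\Delta t\,\hat T^\top\hat f(z)$, set $z^+=z+\hat T\theta+\hat\varphi(\theta)$.

These are equations (12) and (13) of Huang et al., with local SVD frames. The fit includes constant and linear terms, as in their Appendix A.2. We write $z_k(x)$ for the $k$th iterate from $x\in M$, and $t_k=k\Delta t$.

### 3.3 Convergence theory

Let $\Gamma(t)$ be the largest Lipschitz constant of $\Phi_\tau:M\to M$ over $0\le\tau\le t$.

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $\rho$ be a Matérn kernel of index $s-d/2$, let $\lambda$ be as in (7), and let $h^2\le\Delta t\le h$. Fix $t_*>0$ and $\delta\in(0,1)$. With probability at least $1-\delta-1/N$:*

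*(i) $\operatorname{dist}(z_k(x),M)\le Ch^{s+1}$ for all $x\in M$ and all $k\ge0$.*

*(ii) $\big\|\max_{t_k\le t_*}|z_k-\Phi_{t_k}|\big\|_{L^2(M)}\lesssim\epsilon_N$.*

*(iii) If $\sigma=0$, then $\sup_{x\in M}|z_k(x)-\Phi_{t_k}(x)|\lesssim\big(1+t_k\Gamma(t_k)\big)N^{-s/d+1/2}$ for all $k\ge0$.*

*The constants depend on $M,\rho,s,A,\delta$ and a bound for $\|f\|_{H^s}$. In (ii) they also depend on $t_*$.*

The proof is in Appendix B.3. For $\sigma=0$ and $\Delta t\asymp N^{-1/d}$, the error in (ii) is $\Delta t^{\,s}$ up to logarithms. Forward differences, local SVD and Euler's method are each of first order, but together with the correction they give order $s$. If the flow is smoothly conjugate to a linear flow on a torus, then $\Gamma$ is bounded and the error in (iii) grows at most linearly in time.

A standard argument, recalled in Appendix B.4, shows that the rate in (ii) cannot be improved.

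**Proposition 3.1.** *Let $X$ be chosen independently of $f$, and let $\xi_i\sim\mathcal N(0,\sigma^2I)$. For every estimator $\hat\Phi$, even one that knows $M$, there is a tangent field with $\|f\|_{H^s}\le1$ such that $\|\hat\Phi-\Phi_{t_*}\|_{L^2(M)}\ge c\,\epsilon_N$ with probability at least $c$.*

## 4 Related work

Earlier error bounds fall into two classes. The first uses exact measurements. Sobolev sampling inequalities go back to Narcowich et al. (2005). Fuselier & Wright (2012) applied them on embedded manifolds. Fischer & Wendland (2026) treat penalized regression of manifold-valued maps, using all ambient components and the exact closest-point projection. Sun et al. (2026) treat matrix-valued kernels on domains. Projected kernels with exact projections are due to Hutchinson et al. (2021). Our exponents are the usual ones of this literature. What is new is that they survive when only $d$ components are observed, along inaccurate planes.

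The second class estimates the geometry. For the accuracy of tangent estimates see Singer & Wu (2012) and Aamari & Levrard (2019). Harlim et al. (2023), Li et al. (2024) and Huang et al. (2025) gain order by improving the frames. Hauptmann et al. (2026) analyze gradient descent with local PCA frames by bounding their error. We know of no earlier result in which this error supplies information.

Several ideas used here are borrowed. Euler+NC approximates the orthographic retraction (Absil & Malick, 2012). Discretization errors are known to cancel when one scheme is used for both training and prediction (Qin et al., 2019; Zhu et al., 2022). Local polynomial fits are known to tolerate a tilted reference plane (Cazals & Pouget, 2005; Sober & Levin, 2020). Our proofs also use norming sets (Jetter et al., 1999) and the effective dimension (Caponnetto & De Vito, 2007). The new step is Lemma B.1.

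## 5 An exactly solvable test problem

We return to unit-speed rotation of the unit circle. The data are one noiseless period, with $\Delta t=2\pi/N$ and $x_i=(\cos i\Delta t,\sin i\Delta t)$. Take $K$ odd and $s\ge3$. Choose $\rho$ and $\lambda$ as in Theorem 3.1, but do not thin the stencils.

**Proposition 5.1.** *In this setting every training frame is exact, and inequality (4) fails. If $x$ has angle $\Delta t/4$, the prediction error after one period is*
$$|z_N(x)-x|=\Big(\frac{3\pi^3}{2}+o(1)\Big)N^{-2}.$$

The proof is in Appendix B.5. The leading term does not depend on $s$, so neither a smoother kernel nor a higher-degree correction helps. Thinning makes the training frames less accurate. By Theorem 3.1(iii), it nevertheless reduces the error on the same data to $N^{-s+1/2}$, up to logarithms.

## 6 Conclusions

The order of GMKRR is not limited by the order of its tangent frames. What matters is that the training frames fluctuate in every direction in which a prediction frame can err. Independent sampling provides these fluctuations, and thinning provides them for any regular point cloud.

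The results are asymptotic, and we have not optimized the logarithmic factors or tested the thinning numerically. They also assume that the points $x_i$ lie exactly on $M$. Noise in the point cloud itself is not covered.

## References

- E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
- P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.* 22, 2012.
- S. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
- F. Cazals and M. Pouget. Estimating differential quantities using polynomial fitting of osculating jets. *Comput. Aided Geom. Design* 22, 2005.
- D. Fischer and H. Wendland. Kernel-based learning of manifold-to-manifold maps from scattered data. arXiv:2607.02789, 2026.
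- E. Fuselier and G. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numer. Anal.* 50, 2012.
- J. Harlim, S. W. Jiang and J. W. Peoples. Radial basis approximation of tensor fields on manifolds: from operator estimation to manifold learning. *J. Mach. Learn. Res.* 24, 2023.
- A. Hauptmann, Y. Korolev and M. Thorpe. Gradient descent on point clouds and applications in learned operator correction. arXiv:2608.06267, 2026.
- D. Huang, H. He, J. Harlim and Y. Li. Learning vector fields of differential equations on manifolds with geometrically constrained operator-valued kernels. *ICLR*, 2025.
- M. Hutchinson, A. Terenin, V. Borovitskiy, S. Takao, Y. W. Teh and M. Deisenroth. Vector-valued Gaussian processes on Riemannian manifolds via gauge independent projected kernels. *NeurIPS*, 2021.
- K. Jetter, J. Stöckler and J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68, 1999.
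- R. Li, Q. Yan and S. W. Jiang. Generalized moving least-squares methods for solving vector-valued PDEs on unknown manifolds. arXiv:2406.12210, 2024.
- F. Narcowich, J. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.
- T. Qin, K. Wu and D. Xiu. Data driven governing equations approximation using deep neural networks. *J. Comput. Phys.* 395, 2019.
- A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65, 2012.
- B. Sober and D. Levin. Manifold approximation by moving least-squares projection. *Constr. Approx.* 52, 2020.
- Z. Sun, L. Dong and L. Ling. Error estimates for vector field interpolation based on generalized matrix-valued kernels. arXiv:2608.04313, 2026.
- M. Taylor. *Partial Differential Equations III*. Springer, 2011.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
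- A. Zhu, P. Jin, B. Zhu and Y. Tang. On numerical integration in neural ordinary differential equations. *ICML*, 2022.

## A Local geometry of stencils

In this appendix, and in the proofs of Theorems 2.1 and 2.2, the constants $c,C>0$ depend only on $d,s,A$, and on $\delta$ where it appears. Let $D_r=\{u\in\mathbb R^d:|u|\le r\}$. We use the following standard consequences of the reach bound, valid for $r\le c$ and $|x-y|\le c$.

- The chart $\iota_a$ is $2$-Lipschitz on $D_r$ and does not decrease distances. Its image $\iota_a(D_r)$ contains $M\cap B(a,r)$ and has volume comparable to $r^d$.
- We have $d_M(x,y)\le2|x-y|$ and $\|P(x)-P(y)\|\le C|x-y|$.
- We have $|(I-P(x))(y-x)|\le C|x-y|^2$.

In particular, as $a$ ranges over a maximal $r$-separated subset of $M$, the patches $\iota_a(D_r)$ cover $M$ with bounded overlap. There are at most $Cr^{-d}$ of them.

### A.1 Local SVD frames

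Let $X$ be regular. Since $K/\log N\to\infty$, (2) applies to the radius $ch$ for every fixed $c>0$. For $x\in M$, the ball $B(x,2h/\kappa)$ holds fewer than $K$ samples, and $B(x,\kappa h/2)$ holds more than $K$. Hence
$$X\cap B(x,h/\kappa)\subset S_z\subset B(x,\kappa h)\qquad\text{whenever }|z-x|\le h^2.\tag{9}$$

**Lemma A.1.** *Let $x\in M$ and $|z-x|\le h^2$. Let $S\subset M\cap B(x,\kappa h)$ have at most $K$ points. Form $\Sigma$ from $S$ as in (1), with eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ and leading rank-$d$ projection $\hat P$. Put $\ell(v)=h^{-1}\max_{y\in S}|v\cdot(y-z)|$. Then*
$$|\Sigma v|\le CKh^2\big(|\hat Pv|+h\,\ell(v)\big).\tag{10}$$
*If moreover $\Lambda_d\ge cKh^2$, then*
$$\|\hat P-P(x)\|\le Ch,\qquad|\hat Pv|\le C\|v\|_x+Ch^{-1}|z-x|\,|v|.\tag{11}$$

*Proof.* The vectors $y-z$ have length at most $Ch$, and their parts normal to $T_xM$ have length at most $Ch^2$. The min-max principle gives $\Lambda_1\le CKh^2$ and $\Lambda_{d+1}\le CKh^4$. Also $v^\top\Sigma v\le Kh^2\ell(v)^2$. Since $\hat P$ commutes with $\Sigma$,
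$$|\hat P\Sigma v|\le\Lambda_1|\hat Pv|,\qquad|(I-\hat P)\Sigma v|^2\le\Lambda_{d+1}\,v^\top\Sigma v\le CK^2h^6\ell(v)^2.$$
This proves (10).

If $\Lambda_d\ge cKh^2$, then $\Lambda_d|\hat Pv|^2\le v^\top\Sigma v$ gives $|\hat Pv|\le C\ell(v)$. For $v\perp T_xM$ we have $\ell(v)\le Ch|v|$. The two projections have equal rank, so $\|\hat P-P(x)\|=\|\hat P(I-P(x))\|\le Ch$. Finally, integration along a shortest geodesic gives $|v\cdot(y-x)|\le2\kappa h\|v\|_x$ for $y\in S$. This yields the second bound in (11). ∎

The condition $\Lambda_d\ge cKh^2$ holds for every stencil in (9). To see this, let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Take the $d$ balls of radius $h/(8\kappa\sqrt d)$ about the points $\iota_x(h\mathbf e_k/4\kappa)$. Each holds at least $cK$ stencil points. For every unit $t\in T_xM$, we have $|t\cdot(y-z)|\ge ch$ throughout one of these balls, so $t^\top\Sigma t\ge cKh^2$.

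After thinning, each ball keeps a quarter of its points, except with probability $e^{-cK}$. So the condition also holds for all thinned training stencils, outside an event of probability $dNe^{-cK}$. We discard that event.

### A.2 Local polynomial models

Fix $a\in M$ and write $\iota=\iota_a$. Let $\bar\iota$ be its Taylor polynomial of degree $s$ at $0$, and let $V$ be the span of the nonconstant coefficients of $\bar\iota$. Let $\mathcal P_a$ be the space of polynomials $\mathbb R^d\to V$ of degree less than $s$. Its dimension is bounded in terms of $d$ and $s$ alone.

**Lemma A.2.** *Let $h\le b\le c$. There is a linear map $e\mapsto p\in\mathcal P_a$ such that, with $\omega_a=b^{s-d/2}\|e\|_{H^s(\iota(D_b))}$,*
$$b^s\sup_{D_b}|p|\le C\omega_a,\qquad\|e(\iota(u))-p(u)\|_{\iota(u)}\le C\omega_a\quad(u\in D_b).$$

*Proof.* Let $q$ be the averaged Taylor polynomial of $e\circ\iota$ on $D_b$, of degree less than $s$. The Bramble–Hilbert estimates (Brenner & Scott, 2008, Ch. 4) give
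$$\sup_{D_b}|e\circ\iota-q|\le C\omega_a,\qquad\sup_{D_b}|q|\le Cb^{-d/2}\|e\circ\iota\|_{L^2(D_b)}.$$
They apply componentwise, and summing squares introduces no dependence on $n$.

Let $p$ be the orthogonal projection of $q$ onto $V$. If $v\perp V$ and $|u'|\le b+2\kappa h$, then
$$|P(\iota(u'))v|\le|D\iota(u')^\top v|=|(D\iota-D\bar\iota)(u')^\top v|\le Cb^s|v|.$$
Apply this to $v=q(u)-p(u)$. ∎

## B Proofs

### B.1 Proof of Theorem 2.1

Set $b=K^{1/d}h$, and fix $a$ as in Appendix A.2. For samples in $\iota(D_b)$ write $x_i=\iota(u_i)$. For $p\in\mathcal P_a$ define
$$\Psi_p(u,w)=h^{-1}p(u)\cdot\big(\bar\iota(u+hw)-\bar\iota(u)\big),$$
$$\|p\|=\sup_{D_b}|p|,\qquad[p]=\sup_{D_b\times D_1}|\Psi_p|,\qquad m(p)=\max_{u_i\in D_b}|\hat T_i^\top p(u_i)|.$$
Both $[\,\cdot\,]$ and $m$ are seminorms bounded by $C\|p\|$. On $D_b\times D_{2\kappa}$, Taylor's theorem gives
$$\big|h^{-1}p(u)\cdot(\iota(u+hw)-\iota(u))-\Psi_p(u,w)\big|\le Cb^s\|p\|.\tag{12}$$
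The function $\Psi_p$ is a polynomial of degree less than $2s$ in $(u/b,w)$. By equivalence of norms on such polynomials,
$$|\Psi_p|+b|\nabla_u\Psi_p|+|\nabla_w\Psi_p|\le C[p]\quad\text{on }D_b\times D_{2\kappa}.\tag{13}$$

In case (a), let $\mathcal R$ be the event that $X$ and both its halves satisfy (2). In case (b), let $\mathcal R$ be the sure event.

**Lemma B.1.** *There are constants $C_1,c_2,c>0$ such that every fixed nonzero $p\in\mathcal P_a$ with $[p]\ge C_1b^s\|p\|$ satisfies*
$$\mathbb P\big(\mathcal R\cap\{m(p)<c_2[p]/K\}\big)\le e^{-cK}.$$

*Proof.* **Step 1: a region of informative chords.** By norm equivalence, the supremum of $|\Psi_p|$ on $D_{b/2}\times D_{1/(8\kappa)}$ is at least $c[p]$. By (13), there are a ball $U\subset D_b$ of radius $cb$ and a ball $W\subset D_{1/(4\kappa)}$ of radius $c$ such that
$$|\Psi_p|\ge2c_1[p]\quad\text{on }U\times W$$
for some constant $c_1>0$. Since $\Psi_p(u,0)=0$, (13) also gives $|w|\ge c$ on $W$. Choose $C_1$ so that the right side of (12) is at most $c_1[p]$.

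Fix $u\in U$. Put $x=\iota(u)$, $v=p(u)$ and
$$\beta(y)=(y-x)\,\big(v\cdot(y-x)\big).$$
A stencil $S$ centered at $x$ has $\Sigma v=\sum_{y\in S}\beta(y)$. By (12) and (13),
$$|v\cdot(y-x)|\le Ch[p]\quad\text{on }M\cap B(x,\kappa h).\tag{14}$$
Hence, for suitable constants $c_3,c_4>0$,
$$|\beta|\ge2c_3h^2[p]\ \text{ on }Y_1(x):=\iota(u+hW),\qquad|\beta|\le c_3h^2[p]\ \text{ on }Y_0(x):=M\cap B(x,c_4h).$$
Both sets lie in $B(x,h/\kappa)$, and each contains a ball of $M$ of radius $ch$.

**Step 2: changing one neighbor.** Consider sets $S\subset M\cap B(x,\kappa h)$ of at most $K$ points. Call $S$ *successful* if the projection $\hat P_S$ computed from it at $x$ satisfies $|\hat P_Sv|\ge c_2[p]/K$.

Suppose $S'$ arises from $S$ by adding a point of $Y_1(x)$, or by replacing a point of $Y_0(x)$ with a point of $Y_1(x)$. Then $|\Sigma'v-\Sigma v|\ge c_3h^2[p]$. By (10) and (14),
$$c_3[p]\le CK\big(|\hat P_Sv|+|\hat P_{S'}v|+h[p]\big).$$
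Since $Kh\to0$, the last term can be absorbed on the left. Thus, for small enough $c_2$, at least one of $S$ and $S'$ is successful.

**Step 3: case (b).** By (2), $\iota(U)$ holds at least $cNb^d\ge K$ samples. The stencil of each such $x_i$ has a point in $Y_1(x_i)$. Condition on all thinning decisions for $x_i$ except the one for that point. Step 2 shows that the thinned stencil is successful with probability at least $1/2$. Different stencils are thinned independently, so all of them fail with probability at most $2^{-K}$.

**Step 4: case (a).** Condition on the first half of the sample, which we may assume satisfies (2). Since $(b/h)^d=K$, we can select from it $J\ge cK$ centers $o_1,\dots,o_J\in\iota(U)$ at mutual distances greater than $2\kappa h$. Small spheres centered on $M$ meet $M$ in null sets, so ties may be ignored.

Let $\mathbf j=(j_1,\dots,j_J)$ be distinct indices from the second half. Delete the points $x_{j_k}$, and let $R_k$ be the distance from $o_k$ to its $K$th nearest remaining sample. Let $\Omega_{\mathbf j}$ be the event that, for every $k$:

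1. $h/\kappa\le R_k\le\kappa h$;
2. no remaining second-half sample of index less than $j_k$ lies in the open ball $B(o_k,R_k)$;
3. $x_{j_k}\in B(o_k,R_k)$.

On $\Omega_{\mathbf j}$ these balls are disjoint. The stencil of $o_k$ consists of $x_{j_k}$ and the $K-1$ nearest remaining samples, and $j_k$ is its least second-half index. The events $\Omega_{\mathbf j}$ are therefore disjoint.

They also cover $\mathcal R$. Indeed, on $\mathcal R$ each stencil contains a second-half point, and the $(K+1)$th nearest sample of $o_k$ is at a distance between $h/\kappa$ and $\kappa h$. Taking $j_k$ to be the least second-half index in the stencil of $o_k$ gives conditions 1–3.

Conditions 1 and 2 involve only the remaining samples. Given those samples and $\Omega_{\mathbf j}$, the points $x_{j_k}$ are therefore independent, with laws $\mu(\,\cdot\mid B(o_k,R_k))$. The $k$th law gives mass at least $c$ to each of $Y_0(o_k)$ and $Y_1(o_k)$. By Step 2, either every position of $x_{j_k}$ in $Y_0(o_k)$ gives a successful stencil, or every position in $Y_1(o_k)$ does. So all $J$ stencils fail with conditional probability at most $(1-c)^J$. Multiplying by $\mathbb P(\Omega_{\mathbf j})$ and summing over $\mathbf j$ proves the lemma. ∎

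Now let $a$ range over a maximal $b$-separated subset of $M$. For each $a$, take a $b^s$-net of the unit sphere of $(\mathcal P_a,\|\cdot\|)$. These deterministic nets have at most $N^C$ points in total, and $N^Ce^{-cK}\le N^{-2}$. Apply Lemma B.1 to the net points that satisfy its hypothesis. The others already have $[p]<C_1b^s$. Both seminorms are bounded by $C\|\cdot\|$. Hence, with probability at least $1-1/N$, counting all discarded events,
$$[p]\le CK\big(m(p)+b^s\|p\|\big)\qquad\text{for all these }a\text{ and all }p\in\mathcal P_a.\tag{15}$$

Given $e$, take $p$ from Lemma A.2. By that lemma and (11),
$$m(p)\le\max_{x_i\in\iota(D_b)}m_i+C\omega_a .$$
Let $x=\iota(u)$ with $u\in D_b$. Since $\nabla_w\Psi_p=D\bar\iota(u+hw)^\top p(u)$, (13) gives
$$\|p(u)\|_x\le\sup_{|w|\le2\kappa}|D\iota(u+hw)^\top p(u)|\le C[p]+Cb^s\|p\|.$$
Combining these two bounds with (15) and Lemma A.2, we obtain
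$$\sup_{\iota_a(D_b)}E_e\le CK\Big(\max_{x_i\in\iota_a(D_b)}m_i+\omega_a\Big).$$
This implies (5). Squaring, integrating and summing over the patches gives
$$\|E_e\|_{L^2}^2\le CK^2\Big(b^d\sum_im_i^2+b^{2s}\|e\|_{H^s}^2\Big).$$
Since $b^d=K^2/N$, this implies (4). The converse bounds follow from (11) with $z=x$. ∎

### B.2 Proofs of Theorem 2.2 and Corollary 2.1

Condition on points and frames in the event of Theorem 2.1. Define $\mathcal S:\mathcal H\to\mathbb R^{dN}$ by $\mathcal Se=(\hat T_i^\top e(x_i))_i$, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be its singular values.

For $h\le b\le c$, cover $M$ by patches of radius $b$ and assign each sample to one patch containing it. Replace $e(x_i)$ in $\mathcal S$ by the value $p(u_i)$ from Lemma A.2. This gives an operator $\mathcal S_b$ of rank at most $Cb^{-d}$. By (2) and (11),
$$|(\mathcal S-\mathcal S_b)e|^2\le CNb^d\sum_a\omega_a^2\le CNb^{2s}\|e\|_{\mathcal H}^2 .$$
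Together with $\varsigma_1^2\le CN$, this gives $\varsigma_j^2\le CN(j^{-2s/d}+h^{2s})$ for $j\le dN$. Since $\lambda=N\epsilon^2$, $h^s\le\epsilon$ and $Nh^d=K$,
$$\mathcal D:=\sum_j\frac{\varsigma_j^2}{\varsigma_j^2+\lambda}\le C\epsilon^{-d/s}+CNh^{2s}\epsilon^{-2}\le CK\epsilon^{-d/s}.$$
By (7), $\sigma^2\mathcal D\le CN\sigma^2h^d\epsilon^{-d/s}\le C\lambda$.

Put $e=g-G$ and $\zeta=(\hat T_i^\top\xi_i)_i$. Then $e=(\mathcal S^*\mathcal S+\lambda)^{-1}(\mathcal S^*\zeta-\lambda G)$, so
$$\mathbb E\big[|\mathcal Se|^2+\lambda\|e\|_{\mathcal H}^2\big]\le\lambda\|G\|_{\mathcal H}^2+\sigma^2\mathcal D\le C\lambda .$$
By Markov's inequality, with probability at least $1-\delta$ we have $\sum_im_i^2\le CN\epsilon^2$ and $\|e\|_{\mathcal H}\le C$. Now (4) gives $\|E_e\|_{L^2}\lesssim\epsilon\lesssim\epsilon_N$. If $\sigma=0$, then $\max_im_i\le C\sqrt Nh^s$, and (5) gives the uniform bound. ∎

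For the corollary, consider the map $w\mapsto D\iota_x(hw)^\top v$ on $D_1$. By the spanning hypothesis and compactness of $M$, its Taylor polynomial of degree $j$ has a coefficient of size at least $ch^j|v|$. The remainder is $O(h^{j+1}|v|)$. Since $|D\iota_x(u)^\top v|\le2|P(\iota_x(u))v|$, we get $\|v\|_x\ge ch^j|v|$. Take $v=e(x)$ and apply Theorem 2.2. ∎

### B.3 Proof of Theorem 3.1

From here on, constants may depend on the quantities listed in Theorem 3.1. We use two known facts.

First, let $s>d/2+1$. The function $u(t)=u_0\circ\Phi_t$ solves the transport equation $\partial_tu=f\cdot\nabla u$ on $M$. The standard energy estimate gives
$$\|u(t)\|_{H^s}\le e^{Ct\|f\|_{H^s}}\|u_0\|_{H^s}$$
(see Taylor, 2011, Chs. 13 and 16). Since $G=\Delta t^{-1}\int_0^{\Delta t}f\circ\Phi_t\,dt$, it follows that $\|G\|_{H^s(M)}\le C$.

Second, the Matérn kernel of index $s-d/2$ has native space $H^{s+(n-d)/2}(\mathbb R^n)\subset C^1(\mathbb R^n)$. Its restriction to $M$ is $H^s(M)$, with equivalent quotient norm (Fuselier & Wright, 2012, Theorem 5). So $G$ has an extension with $\|G\|_{\mathcal H}\le C$, and Theorem 2.2 applies. We work on its event and put $e=g-G$.

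Let $\pi$ be the closest-point projection onto $M$.

**Lemma B.2.** *Let $X$ be regular, $\|g\|_{\mathcal H}\le C$ and $\Delta t\le h$. Let $x=\pi(z)$ and $\eta=|z-x|\le h^2$. Then $\operatorname{dist}(z^+,M)\le Ch^{s+1}$, and*
$$\pi(z^+)-\Phi_{\Delta t}(x)=\Delta t\,\hat P(z)e(x)+O\big(h\Delta t\,|\hat P(z)e(x)|+h\eta+h^{s+2}\big).\tag{16}$$

*Proof.* By (11) and the inverse function theorem, $M$ is parametrized near $x$ by
$$\chi(\vartheta)=z+\hat T\vartheta+\varphi(\vartheta),\qquad|\vartheta|\le c .$$
Here $\varphi$ takes values in $\ker\hat P$ and $\|\varphi\|_{C^{s+1}}\le C$. Moreover $\|D\varphi(\vartheta)\|\le Ch$ for $|\vartheta|\le Ch$.

Fix a unisolvent set in $D_{1/(8\kappa)}$ for polynomials of degree at most $s$. It remains uniformly unisolvent when its points move by a small fixed amount. By (2) and (9), each of the corresponding neighborhoods, scaled by $h$, holds at least $cK$ of the coordinates $\vartheta_y=\hat T^\top(y-z)$, $y\in S_z$. Hence every polynomial $q$ of degree at most $s$ satisfies
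$$\sup_{|\vartheta|\le Ch}|q|^2\le\frac CK\sum_{y\in S_z}|q(\vartheta_y)|^2 .$$
Let $\bar\varphi$ be the Taylor polynomial of $\varphi$ of degree $s$. Then $\hat\varphi-\bar\varphi$ is the least-squares fit to the values of $\varphi-\bar\varphi$, which are $O(h^{s+1})$. Therefore $|\hat\varphi-\varphi|\le Ch^{s+1}$ for $|\vartheta|\le Ch$.

The step $\theta=\Delta t\,\hat T^\top g(z)$ lies in this range. So $z^+=\chi(\theta)+\nu$, where $\nu\in\ker\hat P$ and $|\nu|\le Ch^{s+1}$. This proves the distance bound. Since $D\pi=P$ on $M$ and $|P(\chi(\theta))\nu|\le Ch|\nu|$,
$$\pi(z^+)=\chi(\theta)+O(h^{s+2}).$$

By (8), the true successor is $\Phi_{\Delta t}(x)=\chi(\theta^*)$, with $\theta^*=\hat T^\top(x-z)+\Delta t\,\hat T^\top G(x)$. The vector $x-z$ is normal to $M$, so $|\hat T^\top(x-z)|\le Ch\eta$. Also $|g(z)-g(x)|\le C\eta$. Thus
$$\theta-\theta^*=\Delta t\,\hat T^\top e(x)+O(h\eta).$$
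Finally, $\chi(\theta)-\chi(\theta^*)=\hat T(\theta-\theta^*)+O(h|\theta-\theta^*|)$, which gives (16). ∎

Since $s\ge2$, we have $Ch^{s+1}\le h^2$, and (i) follows by induction. Put $y_k=\pi(z_k(x))$. By (11), (16) and $\Delta t\ge h^2$,
$$|y_{k+1}-\Phi_{\Delta t}(y_k)|\le C\Delta t\big(E_e(y_k)+h^s\big).$$
Transporting these errors by the exact flow gives
$$|y_k-\Phi_{t_k}(x)|\le C\,\Gamma(t_k)\,\Delta t\sum_{j<k}\big(E_e(y_j)+h^s\big).\tag{17}$$
Together with (i) and the uniform bound in Theorem 2.2, this proves (iii).

For (ii), note that $E_e$ is Lipschitz with constant $C$. Indeed, $e$ and $P$ are bounded and Lipschitz, and geodesic balls of equal radius about $x$ and $x'$ are within Hausdorff distance $d_M(x,x')$. Hence
$$E_e(y_j)\le E_e(\Phi_{t_j}(x))+C|y_j-\Phi_{t_j}(x)|.$$
The discrete Gronwall inequality, applied to (17), yields
$$\max_{t_k\le t_*}|y_k-\Phi_{t_k}(x)|\le C\Delta t\sum_{t_j\le t_*}\big(E_e(\Phi_{t_j}(x))+h^s\big).$$
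The Jacobians of $\Phi_t$ are bounded above and below for $t\le t_*$. The right side therefore has $L^2(M)$ norm at most $C(\|E_e\|_{L^2}+h^s)\lesssim\epsilon_N$. With (i), this proves (ii). ∎

### B.4 Proof of Proposition 3.1

We use Assouad's method (Tsybakov, 2009, Ch. 2), conditionally on $X$. Let
$$b=\max\{c_0N^{-1/d},(\sigma^2/N)^{1/(2s+d)}\},$$
with $c_0$ small. Choose $J\asymp b^{-d}$ disjoint patches $\iota_{a_k}(D_b)$. Let $\phi$ be smooth, supported in the interior of $D_1$, and equal to $1$ on $D_{1/2}$. Let $\omega$ be uniform in $\{0,1\}^J$. Define $f_\omega$ as $c\,\omega_kb^s\phi(u/b)\partial_{u_1}$ in the $k$th chart, and as zero elsewhere. For small $c$, $\|f_\omega\|_{H^s}\le1$.

Each patch is invariant under the flow, so its data depend only on $\omega_k$. At least half of the patches hold at most $2N/J$ samples. If $b=c_0N^{-1/d}$, these patches are empty. Otherwise, the two laws of the data in such a patch have Kullback–Leibler divergence at most $CNb^{2s+d}/\sigma^2\le C$. In both cases, any guess of $\omega_k$ is wrong with probability at least $c$.

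The two possible time-$t_*$ maps on a patch differ by at least $cb^s$ on a set of volume $cb^d$. Guess $\omega_k$ from the map closer to $\hat\Phi$ in $L^2$ of the patch. Each wrong guess adds at least $cb^{2s+d}$ to the squared error. The number of wrong guesses is at most $J$ and has mean at least $cJ$. It therefore exceeds $cJ/2$ with probability at least $c/2$, and then the error is at least $cb^s\ge c\epsilon_N$. ∎

### B.5 Proof of Proposition 5.1

Let $t(x)$ be the unit tangent in the direction of motion. The outward normal at $x$ is $x$ itself. Each training stencil is symmetric about its center, so the training frames are exact. By (8),
$$G(x)=\frac{\sin\Delta t}{\Delta t}\,t(x)-\frac{1-\cos\Delta t}{\Delta t}\,x .$$

**The regression error.** Put $e=g-G$. Comparing $g$ with $G$ in (3) gives $\|g\|_{\mathcal H}\le C$ and $\sum_im_i^2\le CNh^{2s}$.

The minimizer is unique and the kernel is radial, so $g$ inherits the symmetries of the data. It commutes with rotation by $\Delta t$. It also satisfies $g(Qx)=-Qg(x)$ for each reflection $Q$ of the circle that fixes a sample. Hence all $m_i$ are equal, so $m_i\le Ch^s$, and $x_i\cdot g(x_i)=0$.

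The functions $t\cdot g$ and $x\cdot g$ are $\Delta t$-periodic in the angle and bounded in $H^s$. Their Fourier frequencies are multiples of $N$, so their oscillations are $O(N^{-s})$. Since $s\ge3$,
$$e(x)=\tfrac12\Delta t\,x+O(h^3)\quad\text{uniformly on }M.\tag{18}$$

**The prediction frame.** Let $x$ have angle $(i+\tau)\Delta t$, with $|\tau|\le1/3$. Let $z=(1+\eta)x$, with $|\eta|\le Ch^4$. In the basis $(t,x)$, the vectors $y-z$ for $y\in S_z$ are
$$(\sin\alpha_j,\ \cos\alpha_j-1-\eta),\qquad\alpha_j=(j-\tau)\Delta t,\quad|j|\le(K-1)/2 .$$
Thus
$$\Sigma_{11}=\sum\alpha_j^2+O(Kh^4),\qquad\Sigma_{12}=-\tfrac12\sum\alpha_j^3+O(Kh^5),\qquad\Sigma_{22}=O(Kh^4).$$
The leading eigenvector is proportional to $t+\gamma x$, where
$$\gamma=\frac{\Delta t}{2}\cdot\frac{3\tau\sum j^2+K\tau^3}{\sum j^2+K\tau^2}+O(h^3)=\tfrac32\tau\Delta t+o(\Delta t),\tag{19}$$
uniformly in $\tau$.

The normal field $x\mapsto x$ has all its training measurements equal to zero. By (19), its projection $\hat P(x)x$ has $L^2$ norm at least $c/N$. In view of (11), inequality (4) fails for this field.

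**The drift.** Since $h^3=o(\Delta t^2)$, (18) and (19) give
$$\hat P(z)e(x)=\tfrac34\tau\Delta t^2\,t+o(\Delta t^2).$$
Lemma B.2 applies, because it uses only the regularity of $X$ and the bound on $g$. It keeps the iterates within $Ch^4$ of the circle. By (16), one step advances the angle by $\Delta t+\frac34\tau\Delta t^3+o(\Delta t^3)$.

So $\tau$ changes by $O(\Delta t^2)$ per step. Starting from $1/4$, it remains $1/4+O(\Delta t)$ for $N$ steps. The total excess angle is
$$N\cdot\tfrac3{16}\Delta t^3\,(1+o(1))=\Big(\frac{3\pi^3}{2}+o(1)\Big)N^{-2}.$$
The radial error is $O(h^4)=o(N^{-2})$, which completes the proof. ∎
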